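\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Laplace--Carleson embeddings and weighted admissibility for non-sectorial measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the positive measures $\mu$ on the right half-plane for which the Laplace transform maps $L^p_w(0,\infty)$ into $L^q(\mu)$, where $1<p<\infty$, $2<q<\infty$, $q\ge p'$, and the weight satisfies a one-sided regularity condition. The criterion involves only the masses of Carleson squares. For $p=q=2$ we determine exactly for which of these weights it remains valid. For $p=2$, $1<q\le2$ and weights which are comparable to a constant on each interval $[t,2t]$, we give a necessary and sufficient testing condition, which describes the Carleson measures for the generalised Zen spaces $A^2_{(m)}$ with $m<\infty$. The results yield weighted admissibility criteria for diagonal semigroups with no sector condition on the spectrum.
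\end{abstract}

\section{Introduction}

Weighted admissibility of a control operator for a diagonal semigroup amounts to the boundedness of a Laplace--Carleson embedding
\begin{equation}\label{eq:emb}
\LL:L^p_w(0,\infty)\longrightarrow L^q(\Cp,\mu),\qquad \LL f(z)=\int_0^\infty e^{-tz}f(t)\,dt .
\end{equation}
The main theorem of Kucik \cite{K} treats $1<p\le q<\infty$, the weights $w(t)=t^\alpha$ with $\alpha<p-1$, and measures supported in a sector $|\arg z|<\theta<\pi/2$. In terms of Carleson squares $Q_I$, it says that \eqref{eq:emb} is then bounded if and only if
\begin{equation}\label{eq:box}
\sup_I\ \mu(Q_I)^{1/q}\Big(\int_0^{1/|I|}w(t)^{-\frac1{p-1}}\,dt\Big)^{1/p'}<\infty .
\end{equation}
Our aim is to remove the sector and, at the same time, to allow weights which need not be powers or even monotone.

For arbitrary measures, Jacob, Partington and Pott \cite{JPP1} settled the unweighted case with $p\le2$, $q\ge p'$, and the case $p=q=2$ for the decreasing weights associated with Zen spaces. Rydhe \cite[Theorem 1.7]{R} settled $w=t^\alpha$ for $2<p\le q$ and $\alpha\le p/q'-1$. The unweighted case $p=\infty$, $q\ge2$ is solved in \cite{JPPRS}, where a sufficient condition for $2\le q<p<\infty$ is also given. General weights for the Laplace transform on the real half-line were studied by Bloom \cite{Bl}. For $p=q=2$ and $0<\alpha<1$, condition \eqref{eq:box} is known to be insufficient (see \cite{St,Wy}). The last remark of \cite{K} asks for a characterisation when $p=q=2$ and $w$ is the weight of a generalised Zen space $A^2_{(m)}$; partial results are in \cite{K2}.

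The paper is organised in the following way. Section~\ref{sec:prelim} introduces the class $\W_p$ of weights used throughout. It contains every $w$ such that $t^Mw(t)$ is non-decreasing for some $M$ and the integral in \eqref{eq:box} converges. We show there that, for every such weight, our criterion in terms of squares is insufficient when $q<\max\{2,p'\}$. In Section~\ref{sec:testing} we characterise boundedness by a testing condition when $p=2$, $1<q\le2$ and $w$ is comparable to a constant on each $[t,2t]$ (Theorem~\ref{thm:test}). This answers Kucik's question for all finite $m$. In Section~\ref{sec:chains} we find the weights in $\W_2$ for which \eqref{eq:box} suffices when $p=q=2$ (Theorem~\ref{thm:chain}). Section~\ref{sec:end} treats the line $q=p'>2$ by means of additive combinatorics. In Section~\ref{sec:main} we characterise boundedness for all $w\in\W_p$ when $q>2$ and $q\ge p'$, including the case $q<p$ (Theorem~\ref{thm:main}), and we give applications to admissibility. Together, these results decide, for every $1<p\le q<\infty$ and every $w\in\W_p$, whether the sector can be dropped from Kucik's criterion.

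\section{Admissibility, weights and Carleson squares}\label{sec:prelim}

Throughout, $1<p,q<\infty$, primes denote conjugate exponents, and $z=x+iy$ is a point of $\Cp=\{x>0\}$. A weight is a measurable function $w:(0,\infty)\to(0,\infty)$, and $\|f\|_{L^p_w}^p=\int_0^\infty|f|^pw\,dt$. The measure $\mu$ is a positive Borel measure on $\Cp$, and $\|\LL\|_\mu\in[0,\infty]$ is the norm of \eqref{eq:emb}.

Let $(\mathbb T_t)_{t\ge0}$ be the diagonal semigroup on $\ell^q$ whose generator has eigenvalues $\lambda_k$, $\operatorname{Re}\lambda_k<0$. A scalar control operator $B=(b_k)$ is \emph{$L^p_w$-admissible} if $u\mapsto\int_0^\infty\mathbb T_tBu(t)\,dt$ is bounded from $L^p_w$ to $\ell^q$. The $k$-th coordinate of this integral is $b_k\LL u(-\lambda_k)$. So admissibility means that $\|\LL\|_\mu<\infty$ for $\mu=\sum_k|b_k|^q\delta_{-\lambda_k}$ (see \cite{JPP2,K}).

\begin{definition}
Put $\sigma=w^{-1/(p-1)}$ and $S(t)=\int_0^t\sigma$. We write $w\in\W_p$ if $S$ is finite and there is $D\ge1$ such that
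\begin{equation}\label{eq:W}
t\sigma(t)\le D\int_{t/2}^t\sigma(s)\,ds\qquad(\forall t>0).
\end{equation}
Such a weight is \emph{moderate} if, in addition, $D^{-1}\le w(s)/w(t)\le D$ whenever $s\le t\le2s$.
\end{definition}

Condition \eqref{eq:W} holds whenever $w(s)\le Cw(t)$ for $s\le t\le2s$. We always assume that $w\in\W_p$. Unless stated otherwise, the constants in $\lesssim$ and $\approx$ depend only on $p$, $q$ and $D$. Since $S'(t)\le DS(t)/t$, we have
\begin{equation}\label{eq:doub}
S(\lambda t)\le\lambda^DS(t)\qquad(\lambda\ge1).
\end{equation}
By Fubini's theorem, \eqref{eq:W} also gives, for $h\ge0$ and $0\le a<b\le\infty$,
\begin{equation}\label{eq:avg}
\int_a^bh\sigma\,dt\le D\int_{a/2}^b\Big(\frac1s\int_s^{2s}h\,dt\Big)\sigma(s)\,ds .
\end{equation}

\begin{definition}
For an interval $I=[a,b)\subset\R$, the \emph{Carleson square} over $I$ is $Q_I=\{z:0<x\le|I|,\ y\in I\}$. Let $\mu^*(t)=\sup_{|I|=1/t}\mu(Q_I)$ and $1/r=\max\{1/q-1/p,0\}$. We define
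\[
[\mu]=\begin{cases}\displaystyle\sup_{t>0}\mu^*(t)^{1/q}S(t)^{1/p'},&p\le q,\\[8pt]
\displaystyle\Big(\int_0^\infty\mu^*(t)^{r/q}S(t)^{r/p'}\,\frac{\sigma(t)}{S(t)}\,dt\Big)^{1/r},&q<p.\end{cases}
\]
\end{definition}

For $p\le q$ this is the quantity in \eqref{eq:box}. For each integer $k$ with $2^k<\sup S$, define $t_k$ by $S(t_k)=2^k$, and let
\[
G_k=\{t:2^k<S(t)\le2^{k+1}\},\qquad\beta_k=2^{k/p'}\mu^*(t_k)^{1/q}.
\]
For all other $k$ put $G_k=\emptyset$ and $\beta_k=0$. Since $\mu^*$ is non-increasing, comparison on $G_k$ and on $G_{k-1}=(t_{k-1},t_k]$ shows that $[\mu]\approx\|\beta\|_{\ell^r}$.

\begin{prop}\label{prop:nec}
We have $\sup_k\beta_k\lesssim\|\LL\|_\mu$. If $p\le q$ or $q\ge2$, then $[\mu]\lesssim\|\LL\|_\mu$.
\end{prop}

\begin{proof}
As in \cite{JPPRS}, we test on one square of each size. Let $I_k$ have length $1/t_k$ and centre $y_k$, and put $f_k(t)=2^{-k/p}\sigma(t)1_{G_{k-1}}(t)e^{ity_k}$. These functions have disjoint supports and norm at most $1$. On $Q_{I_k}$ we have $\operatorname{Re}\LL f_k\ge(2e)^{-1}\cos(1/2)\,2^{k/p'}$. This proves the first claim, and the second for $p\le q$.

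Let $2\le q<p$. Apply $\LL$ to a finite sum $\sum\pm a_kf_k$ with random signs. Since $q\ge2$,
\[
\sum_k|a_k|^q2^{kq/p'}\mu(Q_{I_k})\lesssim\int\Big(\sum_k|a_k\LL f_k|^2\Big)^{q/2}d\mu\le\|\LL\|_\mu^q\|a\|_{\ell^p}^q .
\]
Taking suprema over the $I_k$ and over $a$ gives $\|\beta\|_{\ell^r}\lesssim\|\LL\|_\mu$.
\end{proof}

We may therefore assume from now on that $\mu$ is finite on Carleson squares. The letter $g$ will denote a bounded Borel function vanishing outside a set of finite measure. Put
\[
Tg(t)=\int e^{-tz}g(z)\,d\mu(z),\qquad F_ug(t)=\int_{x\le u}e^{-ity}g(z)\,d\mu(z).
\]
We have $\int g\,\LL f\,d\mu=\int f\,Tg\,dt$ for $f\in L^p_w$ of bounded support. By \eqref{eq:doub}, the integral $\LL f$ converges absolutely for every $f\in L^p_w$. Hence, by duality and Fatou's lemma, $\|\LL\|_\mu$ is the norm of $T:L^{q'}(\mu)\to L^{p'}_\sigma$.

\begin{prop}\label{prop:fail}
If $[\mu]<\infty$ implies $\|\LL\|_\mu<\infty$ for all $\mu$, then $\|\LL\|_\mu\le C[\mu]$ with $C$ independent of $\mu$, and $q\ge\max\{2,p'\}$.
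\end{prop}

\begin{proof}
The functional $[\mu]^q$ is homogeneous and countably subadditive. So if $[\mu_n]\le1$ and $\|\LL\|^q_{\mu_n}\ge4^n$, then $\sum2^{-n}\mu_n$ contradicts the hypothesis. This gives $C$.

Now take $\mu=\sum_{j=1}^M\delta_{1+ijR}$ with $R>1$. Then $\mu^*\le M$, $\mu^*(t)\le1$ for $t\ge1/R$, and $\mu^*(t)=0$ for $t>1$. Thus $\limsup_{R\to\infty}[\mu]\lesssim S(1)^{1/p'}$. Moreover $Tg(t)=e^{-t}G(Rt)$, where $G(t)=\sum_jg_je^{-ijt}$. As $R\to\infty$, the functions $|G(Rt)|^{p'}$ tend weak-$*$ to their mean value. It follows that $\|G\|_{L^{p'}(0,2\pi)}\le C'\|g\|_{\ell^{q'}}$ with $C'$ independent of $M$. The choice $g_j=1$ gives $1/p\le1/q'$, and random signs give $1/2\le1/q'$.
\end{proof}

We shall pass from $T$ to the Fourier transforms $F_u$ through the identity
\begin{equation}\label{eq:sub}
Tg(t)=\int_0^\infty\ell t\,e^{-v\ell t}F_{v\ell}g(t)\,dv\qquad(\ell,t>0),
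\end{equation}
which follows from Fubini's theorem.

\begin{lemma}\label{lem:sieve}
For $\ell>0$,
\[
\int_\R\Big|\int e^{-ity}g\,d\mu\Big|^2\frac{\ell\,dt}{1+\ell^2t^2}\lesssim\sum_{j\in\Z}\Big(\int_{j\ell\le y<(j+1)\ell}|g|\,d\mu\Big)^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\pi\iint e^{-|y-y'|/\ell}g(z)\overline{g(z')}\,d\mu(z)\,d\mu(z')$, and the matrix $(e^{-|j-j'|})$ is bounded on $\ell^2(\Z)$.
\end{proof}

Fix the integer $\gamma=\lceil D\rceil+2$, and put
\[
\psi(\tau)=\min\{\tau,1/\tau\}^\gamma,\qquad\kappa(z)=\sup\{\mu(Q_I)S(1/|I|):I\text{ dyadic},\ z\in Q_I\}.
\]

\begin{lemma}\label{lem:comp}
We have
\[
\sum_{\ell\in2^\Z}\ell S(1/\ell)\int_0^\infty\psi(\ell t)^2|Tg(t)-F_\ell g(t)|^2\,dt\lesssim\int|g|^2\kappa\,d\mu .
\]
\end{lemma}

\begin{proof}
The kernel in \eqref{eq:sub} has integral $1$, and $\psi(\tau)\tau e^{-v\tau}\lesssim(1+v)^{-\gamma}(1+\tau)^{-1}$. By Minkowski's inequality and Lemma~\ref{lem:sieve}, the square root of the left side is at most a constant times
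\[
\int_0^\infty\Big[\sum_{I\text{ dyadic}}S(1/|I|)\Big(\int_{R_{I,v}}|g|\,d\mu\Big)^2\Big]^{1/2}\frac{dv}{(1+v)^\gamma},
\]
where $R_{I,v}=\{z:y\in I,\ \min(1,v)|I|<x\le\max(1,v)|I|\}$. This rectangle lies in a dyadic Carleson square of side between $|I|$ and $2(1+v)|I|$. So \eqref{eq:doub} gives $S(1/|I|)\mu(R_{I,v})\lesssim(1+v)^D\kappa$ on $R_{I,v}$. For fixed $v$, each point lies in at most $1+|\log_2v|$ of the rectangles. By the Cauchy--Schwarz inequality the bracket is $\lesssim(1+v)^D(1+|\log_2v|)\int|g|^2\kappa\,d\mu$, and the integral in $v$ converges.
\end{proof}

\section{Carleson measures for the spaces $\LL(L^2_w)$}\label{sec:testing}

In this section $p=2$, so $\sigma=1/w$. Let $\mathcal D$ be the family of intervals $I$ with $|I|\in2^\Z$ and endpoints in $(|I|/3)\Z$. It is the union of the three grids $\{2^j([0,1)+n+(-1)^ja/3):j,n\in\Z\}$, $a=0,1,2$, each of which is nested like the dyadic grid. With the convention $0/0=0$, define
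\[
\mathcal E(I)=\int_0^\infty\Big|\int_{Q_I}e^{-tz}\,d\mu(z)\Big|^2\frac{dt}{w(t)},\qquad\M(z)=\sup_{I\in\mathcal D,\ z\in Q_I}\frac{\mathcal E(I)}{\mu(Q_I)}.
\]
Testing conditions for Dirichlet-type spaces go back to Kerman and Sawyer \cite{KS}; see also \cite{ARS}. Those results rest on positive kernels, which we do not have. We use instead the paraproduct method for square functions (cf.\ \cite{NTV,LL}), with compactly supported kernels and shifted grids as in \cite{Wi}.

\begin{theorem}\label{thm:test}
Let $p=2$ and $1<q\le2$, let $w\in\W_2$ be moderate, and let $\mu$ be finite on Carleson squares. Then
\[
\|\LL\|_\mu^2\approx\|\M\|_{L^{q/(2-q)}(\mu)},
\]
where the exponent is $\infty$ if $q=2$. In particular, $\LL:L^2_w\to L^2(\mu)$ is bounded if and only if
\begin{equation}\label{eq:test}
\int_0^\infty\Big|\int_{Q_I}e^{-tz}\,d\mu(z)\Big|^2\frac{dt}{w(t)}\le C\mu(Q_I)\qquad\text{for all intervals }I.
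\end{equation}
\end{theorem}

\begin{proof}
Let $\av gI$ be the $\mu$-average of $g$ over $Q_I$, and let $g^*=\sup_{I\in\mathcal D}\av{|g|}I1_{Q_I}$. By Doob's inequality in each grid, $g\mapsto g^*$ is bounded on $L^u(\mu)$ for $u>1$.

\emph{Necessity.} For $q=2$, apply $T$ to $1_{Q_I}$. Let $q<2$, so that $q/(2-q)$ is conjugate to $q'/2$. For finitely many $a_I\ge0$, applying $T$ to $\sum\pm\sqrt{a_I}\,1_{Q_I}$ and using Khintchine's inequality gives
\begin{equation}\label{eq:quad}
\sum a_I\mathcal E(I)\lesssim\|\LL\|^2_\mu\Big\|\sum a_I1_{Q_I}\Big\|_{q'/2}.
\end{equation}
Restrict the supremum defining $\M$ to finitely many intervals. The result has the form $\M_0=\sum\mathcal E(I)\mu(Q_I)^{-1}1_{H_I}$ with disjoint sets $H_I\subset Q_I$. Given $h\ge0$, take $a_I=\mu(Q_I)^{-1}\int_{H_I}h\,d\mu$. The left side of \eqref{eq:quad} is then $\int\M_0h\,d\mu$. For $g\ge0$ we have $\int g\sum a_I1_{Q_I}\,d\mu\le\int g^*h\,d\mu$, so the norm on the right is $\lesssim\|h\|_{q'/2}$. Duality and monotone convergence give the required bound for $\M$.

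\emph{Sufficiency.} For $t\le1/|I|$ we have $|T1_{Q_I}(t)|\gtrsim\mu(Q_I)$. Hence
\begin{equation}\label{eq:kM}
\mu(Q_I)S(1/|I|)\lesssim\M\ \text{ on }Q_I\quad(I\in\mathcal D),\qquad\text{and so }\kappa\lesssim\M .
\end{equation}
Let $\varphi$ be the derivative of order $\gamma$ of a non-zero, non-negative, even function in $C_c^\infty(-1/4,1/4)$. Its Fourier transform $\hat\varphi(\tau)=\int e^{-i\tau s}\varphi(s)\,ds$ has no zeros in $[1,2]$, and $|\hat\varphi|\lesssim\psi$ on $(0,\infty)$. As $w$ is moderate, $\sum_{\ell\in2^\Z}\sigma(1/\ell)|\hat\varphi(\ell t)|^2\approx\sigma(t)$. Define
\[
\mathcal G(g)=\sum_{\ell\in2^\Z}\sigma(1/\ell)\int_0^\infty|\hat\varphi(\ell t)F_\ell g(t)|^2\,dt .
\]
Since $\sigma(1/\ell)\le D\ell S(1/\ell)$, Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:TG}
\|Tg\|^2_{L^2_\sigma}+\int|g|^2\M\,d\mu\approx\mathcal G(g)+\int|g|^2\M\,d\mu .
\end{equation}

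We may assume that $g$ is real. The middle thirds $I^\circ$ of the intervals $I\in\mathcal D$ of a given length partition $\R$. For $s\in I^\circ$, the function $\varphi_{I,s}(z)=\varphi((s-y)/|I|)$ vanishes unless $y\in I$. So Plancherel's theorem gives
\[
\mathcal G(g)=\sum_{I\in\mathcal D}\frac{c_I}{|I^\circ|}\int_{I^\circ}\Big|\int_{Q_I}\varphi_{I,s}\,g\,d\mu\Big|^2ds,\qquad c_I=\frac{\pi\sigma(1/|I|)}{3|I|}\lesssim S(1/|I|).
\]
We estimate the sum over one grid, writing $g=\av gI+(g-\av gI)$ on $Q_I$.

The averages contribute $\sum_I\alpha_I\av gI^2$, where $\alpha_I$ is the $I$-th term above with $g$ replaced by $1$. For $J$ in the grid, \eqref{eq:TG} gives
\[
\sum_{I\subset J}\alpha_I\le\mathcal G(1_{Q_J})\lesssim\mathcal E(J)+\int_{Q_J}\M\,d\mu\le2\int_{Q_J}\M\,d\mu .
\]
Apply this to the maximal members of any finite family of intervals with $|\av gI|>\lambda$. We obtain $\sum_{|\av gI|>\lambda}\alpha_I\lesssim\int_{\{g^*>\lambda\}}\M\,d\mu$. Integration against $2\lambda\,d\lambda$ yields $\sum\alpha_I\av gI^2\lesssim\int(g^*)^2\M\,d\mu$.

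For the remaining part, let $J_\pm$ be the halves of $J$ and put
\[
\Delta_Jg=(g-\av gJ)1_{Q_J}-\sum_\pm(g-\av g{J_\pm})1_{Q_{J_\pm}} .
\]
This function has integral zero and is supported in $Q_J$. Moreover $\sum_{J\subset I}\Delta_Jg=(g-\av gI)1_{Q_I}$, with bounded pointwise convergence when summed by generations. The oscillation of $\varphi_{I,s}$ on $Q_J$ is $\lesssim|J|/|I|$. By the Cauchy--Schwarz inequality and \eqref{eq:kM},
\begin{align*}
c_I\Big|\int_{Q_I}\varphi_{I,s}(g-\av gI)\,d\mu\Big|^2&\lesssim c_I\Big(\int_{Q_I}\sum_{J\subset I}\frac{|J|}{|I|}|\Delta_Jg|\,d\mu\Big)^2\\
&\lesssim\sum_{J\subset I}\frac{|J|}{|I|}\int|\Delta_Jg|^2\M\,d\mu .
\end{align*}
The sum over $I$ is $\lesssim\int\sum_J|\Delta_Jg|^2\M\,d\mu$.

The functions $\sum_{|J|=\ell}\Delta_Jg$ are the martingale differences of $g$ for the $\sigma$-algebras generated by the $Q_J$ with $|J|=\ell$ and the Borel subsets of $\{x>\ell\}$. Burkholder's inequality therefore gives $\|\sum_J|\Delta_Jg|^2\|_{q'/2}\lesssim\|g\|_{q'}^2$. Combining these estimates with \eqref{eq:TG} and H\"older's inequality, we get $\|Tg\|^2_{L^2_\sigma}\lesssim\|\M\|_{q/(2-q)}\|g\|_{q'}^2$.
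\end{proof}

The generalised Zen space $A^2_{(m)}$ of \cite{K} is $\LL(L^2_{w_{(m)}})$, where
\[
w_{(m)}(t)=2\pi\sum_{n=0}^mt^{2n}w_n(t),\qquad w_n(t)=\int_{[0,\infty)}e^{-2ut}\,d\tilde\nu_n(u),
\]
and $0<\tilde\nu_n[0,2u)\le R_n\tilde\nu_n[0,u)<\infty$ for all $u>0$.

\begin{corollary}
Let $m<\infty$. Then $\mu$ is a Carleson measure for $A^2_{(m)}$ if and only if it is finite on Carleson squares and \eqref{eq:test} holds with $w=w_{(m)}$.
\end{corollary}

\begin{proof}
We have $w_n(t)=\int_0^\infty e^{-v}\tilde\nu_n[0,v/(2t))\,dv$. So $w_n$ is non-increasing and $w_n(t)\le R_nw_n(2t)$. Hence $w_{(m)}$ is bounded below near $0$ and is a moderate weight in $\W_2$.
\end{proof}

\section{Weights for which Carleson squares suffice}\label{sec:chains}

We first set up a discrete model for the exponents $q=p'\ge2$. It will also be used in the next section.

\begin{definition}
A \emph{system of scales} for $\mu$ is a finite set $\Gamma\subset\Z$ together with numbers $\ell_k\in2^\Z$, $k\in\Gamma$, such that $\ell_{k'}\le\ell_k/8$ for $k<k'$, and $\mu(Q_I)\le2^{-k}$ whenever $|I|=\ell_k$. The intervals $J_k=[1/(2\ell_k),2/\ell_k]$ are then disjoint, and we put
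\[
d\omega=\sum_{k\in\Gamma}2^k\ell_k1_{J_k}\,dt,\qquad T_0g=\sum_{k\in\Gamma}1_{J_k}F_{\ell_k}g .
\]
The system is \emph{adapted to $w$} if there are $s_k\in G_k$ with $1/2<\ell_ks_k\le1$.
\end{definition}

\begin{lemma}\label{lem:model}
Let $q=p'\ge2$ and $[\mu]\le1$. Then $\|\LL\|_\mu\lesssim1+\sup\|T_0\|_{L^{q'}(\mu)\to L^q(\omega)}$, where the supremum is over the systems of scales adapted to $w$.
\end{lemma}

\begin{proof}
By \eqref{eq:avg}, it is enough to bound finite sums $\sum_k2^ks_k^{-1}\int_{s_k}^{2s_k}|Tg|^q\,dt$ with $s_k\in G_k$. Choose $\ell_k\in2^\Z$ with $1/2<\ell_ks_k\le1$. The hypothesis says that $\mu^*S\le1$, so $\mu(Q_I)\le2^{-k}$ for $|I|=\ell_k$. If $k'-k\ge4D+1$, then $s_{k'}\ge16s_k$ by \eqref{eq:doub}. Thus the indices split into $\lceil4D+1\rceil$ systems of scales. Since $[s_k,2s_k]\subset J_k$, each system contributes at most $2\int|Tg|^q\,d\omega$.

As $\kappa\le1$ and $2^k\le S(1/\ell_k)$, Lemma~\ref{lem:comp} bounds $T-T_0$ from $L^2(\mu)$ to $L^2(\omega)$. Its norm from $L^1(\mu)$ to $L^\infty(\omega)$ is at most $2$. The Riesz--Thorin theorem completes the proof.
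\end{proof}

Fix a system of scales. We group the scales according to the density which they allow:
\[
\Gamma_n=\{k\in\Gamma:2^{-k}/\ell_k=2^n\},\qquad U_n=\bigcup_{k\in\Gamma_n}J_k .
\]
Thus $d\omega=2^{-n}dt$ on $U_n$. Only those $n$ with $\Gamma_n\ne\emptyset$ are considered. Let $I_k(z)$ be the dyadic interval of length $\ell_k$ containing $y$. Put
\[
\delta_k(z)=2^k\mu\{z':x'\le x,\ y'\in I_k(z)\}\quad\text{if }x\le\ell_k,
\]
and $\delta_k(z)=0$ otherwise. Then $\delta_k\le1$. For $a=0,1,2,\dots$ let
\[
E_{n,a}=\Big\{z:2^{-a-1}<\max_{k\in\Gamma_n}\delta_k(z)\le2^{-a}\Big\}.
\]
For $z\in E_{n,a}$ let $L_n(z)=\min\{\ell_k:k\in\Gamma_n,\ \ell_k\ge x\}$. If $g$ vanishes outside $E_{n,a}$, define
\[
\Pi_ng(s)=\int\frac{L_n(z)}{L_n(z)^2+(s-y)^2}\,|g(z)|\,d\mu(z)\qquad(s\in\R).
\]

\begin{lemma}\label{lem:class}
On $U_n$ we have $T_0g=\sum_aT_0(g1_{E_{n,a}})$. For every interval $I$,
\begin{equation}\label{eq:carl}
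\mu\{z\in E_{n,a}:L_n(z)\le|I|,\ y\in I\}\le3\cdot2^{n-a}|I| .
\end{equation}
If $g$ vanishes outside $E_{n,a}$, then $\|\Pi_ng\|_{L^2(\R)}^2\lesssim2^{n-a}\|g\|_2^2$ and
\[
\int_{U_n}|T_0g|^2\,d\omega\lesssim2^{-a}\|g\|_2^2,\qquad\int_{U_n}|T_0g|^4\,d\omega\lesssim2^{-n}\|\Pi_ng*\Pi_ng\|_{L^2(\R)}^2,
\]
with absolute constants.
\end{lemma}

\begin{proof}
Let $I'$ be dyadic of length $\ell_k$ and let $\delta\ge0$. The set $\{z\in Q_{I'}:\delta_k(z)\le\delta\}$, if not empty, is an increasing union of rectangles $(0,x]\times I'$ of measure at most $\delta2^{-k}$. So it has measure at most $\delta2^{-k}$. The case $\delta=0$ gives the first claim.

For \eqref{eq:carl}, take the largest $\ell_k\le|I|$ with $k\in\Gamma_n$; if there is none, the set is empty. Cover $I$ by at most $3|I|/\ell_k$ dyadic intervals of length $\ell_k$, and use $\delta=2^{-a}$.

Carleson's theorem \cite[Chapter I]{G} states that if $\nu(Q_I)\le C|I|$ for all $I$, then the Poisson integral maps $L^2(\R)$ into $L^2(\nu)$ with squared norm $\lesssim C$. Apply it to the image of $\mu|_{E_{n,a}}$ under $z\mapsto L_n(z)+iy$. By duality we get the bound for $\Pi_ng$.

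Finally, choose a Schwartz function $\vartheta$ with $\hat\vartheta=1$ on $[-2,2]$ and $\hat\vartheta=0$ outside $(-4,4)$. Let $k\in\Gamma_n$ and $t\in J_k$. If $x\le\ell_k$, then $L_n(z)\le\ell_k$ and $\hat\vartheta(tL_n(z))=1$. Otherwise $L_n(z)\ge8\ell_k$ and $\hat\vartheta(tL_n(z))=0$. So on $U_n$ the function $T_0g$ is the Fourier transform of
\[
h(s)=\int\frac1{L_n(z)}\,\vartheta\Big(\frac{s-y}{L_n(z)}\Big)g(z)\,d\mu(z).
\]
Since $|h|\lesssim\Pi_ng$, the last two estimates follow from Plancherel's theorem for $h$ and $h*h$.
\end{proof}

\begin{definition}
Let $w\in\W_2$, and let $V(t)=S(t)/t$ be the mean of $1/w$ over $(0,t)$. A \emph{chain} of length $N$ is a sequence $0<\tau_1<\dots<\tau_N$ such that, for $i<N$,
\[
S(\tau_{i+1})\ge2S(\tau_i),\qquad V(\tau_{i+1})\le\tfrac12V(\tau_i),\qquad V\le V(\tau_i)\text{ on }[\tau_i,\tau_{i+1}].
\]
We write $N(w)\in[1,\infty]$ for the supremum of the lengths of chains.
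\end{definition}

\begin{theorem}\label{thm:chain}
Let $p=q=2$ and $w\in\W_2$. Then
\[
\sup\{\|\LL\|_\mu^2:[\mu]\le1\}\approx N(w).
\]
Consequently, \eqref{eq:box} characterises the Carleson measures for $\LL(L^2_w)$ if and only if $N(w)<\infty$.
\end{theorem}

\begin{proof}
The last claim follows from the estimate and Propositions~\ref{prop:nec} and~\ref{prop:fail}.

\emph{Upper bound.} Let $[\mu]\le1$ and fix an adapted system of scales. We claim that for each $a$, a point $z$ lies in at most $3(a+5)N(w)$ of the sets $E_{n,a}$.

For each $n$ with $z\in E_{n,a}$, choose $k\in\Gamma_n$ with $\delta_k(z)>2^{-a-1}$. Then $s_k\le1/x$. If $s_k\le t\le1/x$, the rectangle $(0,x]\times I_k(z)$ is covered by at most $2t/s_k$ Carleson squares of side $1/t$. Hence
\[
2^{-a-1}<2^k\frac{2t}{s_kS(t)}<\frac{2V(s_k)}{V(t)} .
\]
Also $2^{-n}<V(s_k)<2^{2-n}$. So if $\tau_k$ maximises $V$ on $[s_k,1/x]$, then
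\[
2^{-n}<V(\tau_k)<2^{a+4-n}.
\]
Keep only those $n$ in one residue class modulo $a+5$. The intervals $[s_k,1/x]$ shrink as $k$ grows, so any two retained indices $k<k'$ satisfy $V(\tau_{k'})<V(\tau_k)/2$. This forces $\tau_k<s_{k'}\le\tau_{k'}$, and therefore $2^k<S(\tau_k)\le2^{k'+1}$. Taking every third retained point $\tau_k$ now gives a chain. This proves the claim.

By Lemma~\ref{lem:class} and the disjointness of the $U_n$,
\[
\|T_0g\|_{L^2(\omega)}\lesssim\sum_a\Big(2^{-a}\sum_n\int_{E_{n,a}}|g|^2\,d\mu\Big)^{1/2}\lesssim N(w)^{1/2}\|g\|_2 ,
\]
and Lemma~\ref{lem:model} applies.

\emph{Lower bound.} A point mass and Proposition~\ref{prop:nec} show that the supremum is $\gtrsim1$. Given a chain of length $2M+1$, keep every second point and relabel these as $\tau_0<\dots<\tau_M$. They satisfy the chain conditions with the factor $4$ in place of $2$. We build a Cantor set with random translations, a device familiar from constructions of Salem sets (cf.\ \cite{Bh}).

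Choose $m_i\in2^\Z$ with $1/2<m_iS(\tau_i)\le1$. For $i\ge1$, the ratio $m_{i-1}/m_i$ is an integer, and
\[
h_i:=\frac{m_i}{m_{i-1}\tau_{i-1}}\ge m_iV(\tau_{i-1})\ge\frac2{\tau_i}.
\]
Generation $0$ is a single interval of length $1/\tau_0$. Cut each interval of generation $i-1$ into $m_{i-1}/m_i$ cells of length $h_i$. In each cell place an interval $J$ of generation $i$, of length $1/\tau_i$, at distance $h_i\xi_J$ from the left end of the cell. The $\xi_J$ are independent and uniform on $[0,1/2]$. Let $\mu$ give mass $m_M$ to each point $1/\tau_M+iy$ with $y$ a left endpoint of generation $M$. Its total mass is $m_0$.

For $t>\tau_M$ we have $\mu^*(t)=0$, and for $t\le\tau_0$ we have $\mu^*(t)\le m_0\le1/S(t)$. For $\tau_{i-1}\le t\le\tau_i$, counting cells gives
\[
\mu^*(t)\le\Big(2+\frac1{th_i}\Big)m_i\le\frac2{S(t)}+\frac1{tV(\tau_{i-1})}\le\frac3{S(t)} .
\]
So $[\mu]^2\le3$ for every choice of the $\xi_J$.

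The set $W_i=\{t\le\tau_i:S(t)\ge S(\tau_i)/2\}$ lies in $(\tau_{i-1},\tau_i]$. For $t\in W_i$ we have $th_i\ge tm_iV(t)=m_iS(t)\ge1/4$. Fix such a $t$, and condition on the variables of all generations except the $i$-th. Then
\[
T1(t)=e^{-t/\tau_M}\sum_Je^{-ith_i\xi_J}Z_J ,
\]
where $J$ runs over the $m_0/m_i$ intervals of generation $i$ and the $Z_J$ are constants. Since $t|J|\le1$, we have $|Z_J|\ge m_i\cos(1/2)$. Since $th_i\ge1/4$, the variance of $e^{-ith_i\xi_J}$ is bounded below. Hence $\mathbb E|T1(t)|^2\gtrsim m_0m_i$, and
\[
\mathbb E\|T1\|^2_{L^2_\sigma}\gtrsim\sum_{i=1}^Mm_0m_iS(\tau_i)\gtrsim Mm_0 .
\]
Thus $\|\LL\|_\mu^2\gtrsim M$ for some choice of the $\xi_J$.
\end{proof}

\begin{corollary}\label{cor:mono}
Let $p=q=2$ and $w\in\W_2$. If $w$ is non-increasing, then \eqref{eq:box} characterises the Carleson measures for $\LL(L^2_w)$. If $w$ is non-decreasing, it does so if and only if $\inf w>0$ and either $w$ is bounded or $\int_0^\infty dt/w(t)<\infty$.
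\end{corollary}

\begin{proof}
In the first case $V$ is non-decreasing, so $N(w)=1$. In the second, $V$ decreases from $1/\inf w$ to $1/\sup w$, and the third chain condition is automatic. Arbitrarily long chains exist near $0$ if $V$ is unbounded, and near $\infty$ if $V\to0$ and $S\to\infty$. If neither happens, $\tau_2$ is bounded away from $0$, and then the upper bound for $S$ or the lower bound for $V$ limits the length of a chain.
\end{proof}

\section{$L^{q'}_w\to L^q(\Cp,\mu)$ embeddings}\label{sec:end}

For $q>2$ the factor $N(w)$ disappears. The reason is that a set with many additive quadruples cannot have nearly maximal density at scales from many classes $\Gamma_n$. Bounds on additive energy in this spirit were proved for Ahlfors--David regular sets by Dyatlov and Zahl \cite{DZ}, who also used Sanders' work, and by Cladek and Tao \cite{CT}. Here no regularity is available.

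In this section $C$ denotes absolute constants. A \emph{convex progression} of dimension $d\ge1$ is a translate in $\Z$ of $\phi(\Omega\cap\Z^d)$, where $\Omega\subset\R^d$ is a symmetric convex body and $\phi:\R^d\to\R$ is linear with $\phi(\Z^d)\subset\Z$.

Let $K\ge2$, and suppose that a finite non-empty set $Z\subset\Z$ contains at least $|Z|^3/K$ solutions of $s_1+s_2=s_3+s_4$. By the Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV}, there is $Z'\subset Z$ with $|Z'|\ge K^{-C}|Z|$ and $|Z'+Z'|\le K^C|Z'|$. By Sanders' theorem \cite[Theorem 1.4]{Sa}, $Z'$ is covered by $e^{C\log^4K}$ translates of a convex progression of dimension at most $C\log^4K$ and size at most $e^{C\log^4K}|Z'|$. Hence there is a convex progression $P$ with
\begin{equation}\label{eq:freiman}
d\le C\log^4K,\qquad|P|\le e^{C\log^4K}|Z|,\qquad|P\cap Z|\ge e^{-C\log^4K}|Z| .
\end{equation}

\begin{lemma}\label{lem:prog}
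Let $P$ be a convex progression of dimension $d$, and let $H(u)=\max_{|I|=u}|P\cap I|$. Then $|P+P|\le9^d|P|$. Moreover, $(0,\infty)$ is a union of at most $2d+2$ intervals, on each of which either $H(u)$ or $H(u)/u$ is constant up to a factor $(2d)^{Cd}$.
\end{lemma}

\begin{proof}
For a compact symmetric convex set $X$, write $\#X=|X\cap\Z^d|$. A volume argument in the span of $X$ covers $2X$ by $9^d$ translates of $X/2$. So $2X\cap\Z^d$ is covered by $9^d$ translates of $X\cap\Z^d$. This gives the first claim, and also $\#(2X)\le9^d\#X$.

We may assume that $P=\phi(\Omega\cap\Z^d)$. Put $\Omega_u=\{v\in\Omega:|\phi(v)|\le u\}$. Each fibre of $\phi$ in $\Omega\cap\Z^d$ has at most $\#(2\Omega_0)$ points, so $\#\Omega_u\le3H(u)\,\#(2\Omega_0)$. Conversely, let $v_1,\dots,v_{H(u)}\in\Omega\cap\Z^d$ have distinct images in an interval of length $u$. The sets $v_i-v_1+(\Omega_0\cap\Z^d)$ are disjoint subsets of $4\Omega_u$. Thus $H(u)$ equals $\#\Omega_u/\#\Omega_0$ up to a factor $C^d$.

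The span of $\Omega_u\cap\Z^d$ increases with $u$, so it is constant on each of at most $d+1$ intervals. Fix one of them, with span $Y$ of dimension $e$. If $e=0$, then $\#\Omega_u=1$. Otherwise, normalise volume on $Y$ so that the lattice $Y\cap\Z^d$ has covolume $1$, and put $X=\Omega_u\cap Y$. The volume of $X$ is the average number of lattice points in its translates, so it is at most $\#(2X)$. On the other hand, $X$ contains $e$ independent lattice vectors. Their parallelepiped lies in $eX$ and contains a fundamental domain of the lattice. Translating this domain by the lattice points of $X$ gives $\#X\le(e+1)^e\operatorname{vol}X$. So $\#\Omega_u$ equals $\operatorname{vol}(\Omega_u\cap Y)$ up to a factor $(2d)^{Cd}$.

Let $u_0=\max_{\Omega\cap Y}|\phi|$. The last volume is constant for $u\ge u_0$. For $u<u_0$ it is proportional to $\int_{-u}^uA(s)\,ds$, where $A(s)$ is the $(e-1)$-dimensional volume of $\Omega\cap Y\cap\{\phi=s\}$. The Brunn--Minkowski inequality gives $A(s)\le A(0)$. Convexity gives $A(s)\ge2^{1-e}A(0)$ for $|s|\le u_0/2$. So the integral is $uA(0)$ up to a factor $2^d$.
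\end{proof}

Fix a system of scales. For $z\in E_{n,a}$ let $k_n(z)$ be the least $k\in\Gamma_n$ maximising $\delta_k(z)$. For $j\ge1$ define
\[
E_{n,a,j}=\big\{z\in E_{n,a}:\text{exactly $j$ indices $n'$ have }z\in E_{n',a},\ k_{n'}(z)\le k_n(z)\big\}.
\]
These sets partition $E_{n,a}$. For fixed $a$ and $j$, they are disjoint as $n$ varies.

\begin{lemma}\label{lem:flat}
Suppose that $\mu(\Cp)\le1$ and that all $\ell_k\ge1$. There are absolute constants $c,C_1>0$ such that, if $j\ge C_1(a+1)^9$, then $f=\Pi_n1_{E_{n,a,j}}$ satisfies
\[
\|f*f\|^2_{L^2(\R)}\le C2^n\exp(-cj^{1/9}).
\]
\end{lemma}

\begin{proof}
Write $E=E_{n,a,j}$, $L=L_n$ and $\rho=2^n$. Since $L\ge1$, the function $f$ varies by a bounded factor on unit intervals. We may therefore replace it by its restriction to $\Z$, and take norms and convolutions on $\Z$. We have $\|f\|_1\le C$, and $\|f\|_2^2\le C\rho$ by Lemma~\ref{lem:class}. It suffices to prove that
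\begin{equation}\label{eq:inv}
K\ge2^{a+1},\quad\|f*f\|_2^2\ge\rho/K\qquad\Longrightarrow\qquad j\le C\log^9K .
\end{equation}
Assume the left side of \eqref{eq:inv}. We write $u\preceq v$ if $u\le e^{C\log^5K}v$.

\emph{Step 1: a progression.} The quantity $\|h\|_U=\|h*h\|_2^{1/2}$ is the $L^4$ norm of the Fourier series of $h$. It is a norm, it is monotone on non-negative functions, and $\|h\|_U\le\|h\|_{4/3}$. Hence, for $\Lambda\ge1$,
\[
\|f1_{\{f<\rho/\Lambda\}}\|_U^4\le\frac\rho\Lambda\|f\|_1^3\le\frac{C\rho}\Lambda,\qquad
\|f1_{\{f>\rho\Lambda\}}\|_U^4\le\frac{\|f\|_2^6}{(\rho\Lambda)^2}\le\frac{C\rho}{\Lambda^2}.
\]
Take $\Lambda$ to be a large absolute multiple of $K$, and let $Z=\{\rho/\Lambda\le f\le\rho\Lambda\}$. Then
\[
|Z|\le CK/\rho,\qquad|Z|^3\ge\|1_Z\|_U^4\ge\rho^{-3}K^{-5}/C .
\]
Here $\|1_Z\|_U^4$ counts the solutions of $s_1+s_2=s_3+s_4$ in $Z$. So \eqref{eq:freiman}, with $CK^8$ in place of $K$, gives a convex progression $P$ with
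\[
d\le C\log^4K,\qquad|P|\preceq1/\rho,\qquad\eta:=\sum_{s\in P}f(s)\succeq1 .
\]
Let $H$ be as in Lemma~\ref{lem:prog}, and note that $(2d)^{Cd}\preceq1$.

The function $\Phi(z)=\sum_{s\in P}L(z)/(L(z)^2+(s-y)^2)$ is bounded by $C$, and $\int_E\Phi\,d\mu=\eta$. So $E'=\{z\in E:\Phi(z)\ge\eta/2\}$ satisfies $\mu(E')\succeq1$. For $R\ge1$, the terms with $|s-y|>RL(z)$ contribute at most $C/R$ to $\Phi(z)$. Hence there is $R$ with $1\le R\preceq1$ such that
\begin{equation}\label{eq:dense}
|P\cap B_z|\ge\eta L(z)/4\quad(z\in E'),\qquad\text{where }B_z=[y-RL(z),\,y+RL(z)].
\end{equation}

\emph{Step 2: a lower bound for $H$.} For dyadic $I$ put $E'_I=\{z\in E':L(z)\le|I|,\ y\in I\}$. Among the intervals $B_z$ with $z\in E'_I$, select a maximal disjoint family $(B_{z_i})$, taking longer intervals first. Every $z\in E'_I$ has $L(z)\le L(z_i)$ and $|y-y_i|\le2RL(z_i)$ for some $i$. All the $B_{z_i}$ lie in an interval of length $(2R+2)|I|$. By \eqref{eq:carl} and \eqref{eq:dense},
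\begin{equation}\label{eq:Hlow}
\mu(E'_I)\le C\rho R\sum_iL(z_i)\preceq\rho\sum_i|P\cap B_{z_i}|\preceq\rho H(|I|).
\end{equation}

\emph{Step 3: an upper bound for $H$.} Let $L_*$ be a median of $L$ on $E'$. Then $E^-=E'\cap\{L\le L_*\}$ and $E^+=E'\cap\{L\ge L_*\}$ both have measure at least $\mu(E')/2$. Let $k\in\Gamma$ with $\ell_k\ge L_*$, and let $X$ be a maximal $\ell_k$-separated subset of $P$. By \eqref{eq:dense}, every $z\in E^-$ has $\operatorname{dist}(y,X)\le(R+1)\ell_k$, and also $x\le\ell_k$. So $\mu(E^-)\le CR|X|2^{-k}$, which gives $|X|\succeq2^k$. If $|I|=\ell_k$, the translates of $P\cap I$ by the points of $X$ are disjoint. Hence $|X|H(\ell_k)\le|P+P|\preceq1/\rho$, that is,
\begin{equation}\label{eq:Hup}
\rho H(\ell_k)\preceq2^{-k}\qquad(k\in\Gamma,\ \ell_k\ge L_*).
\end{equation}

\emph{Step 4: counting scales.} Call a dyadic interval $I$ of length $\ell_k$, $k\in\Gamma$, \emph{bad} if $\mu(E'_I)<\frac14\mu(E')\mu(Q_I)$. The sets $E'_I$ increase with $I$, and the squares over maximal bad intervals are disjoint. So the union of the $E'_I$ over bad $I$ has measure at most $\mu(E')/4$. Choose $z\in E^+$ outside this union.

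By the definition of $E$, there are $j$ indices $k\le k_n(z)$, in distinct classes $\Gamma_{n'}$, with $\delta_k(z)>2^{-a-1}\ge1/K$. Each of them has $\ell_k\ge\ell_{k_n(z)}\ge L(z)\ge L_*$. So $z\in E'_{I_k(z)}$, and $I_k(z)$ is not bad. Therefore $\mu(E'_{I_k(z)})\succeq\mu(Q_{I_k(z)})\succeq2^{-k}$. By \eqref{eq:Hlow} and \eqref{eq:Hup},
\[
2^{-k}\preceq\rho H(\ell_k)\preceq2^{-k}
\]
for these $j$ indices. The numbers $2^{-k}$ are distinct powers of $2$, and so are the numbers $2^{-k}/\ell_k$. Hence each of the intervals in Lemma~\ref{lem:prog} contains at most $C\log^5K$ of these $\ell_k$. Thus $j\le C(2d+2)\log^5K$, which proves \eqref{eq:inv}.
\end{proof}

\begin{prop}\label{prop:end}
Let $q>2$. For every system of scales, $T_0:L^{q'}(\mu)\to L^q(\omega)$ is bounded, with a bound depending only on $q$.
\end{prop}

\begin{proof}
It suffices to prove, for every $q>2$, that $\|T_01_G\|_{L^q(\omega)}\lesssim\mu(G)^{1/q'}$ whenever $0<\mu(G)<\infty$. Indeed, by the Marcinkiewicz theorem \cite[Chapter V, Theorem 3.15]{SW}, such bounds for two exponents $q_0<q<q_1$ give a bound from the Lorentz space $L^{q',q}(\mu)\supset L^{q'}(\mu)$ into $L^q(\omega)$.

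Replace $\mu$ by its restriction to $G$. The inequality is unchanged if we multiply $\mu$ by $2^i$ and relabel $k$ as $k-i$. It is also unchanged if we dilate $\Cp$ and all the $\ell_k$ by a power of $2$. So we may assume that $1/2<\mu(\Cp)\le1$ and $\ell_k\ge1$, and we must show that $\|T_01\|_{L^q(\omega)}\lesssim1$.

Put $v_{n,a,j}=1_{U_n}T_01_{E_{n,a,j}}$. By Lemma~\ref{lem:class}, these functions sum to $T_01$, and $\|v_{n,a,j}\|_2^2\lesssim2^{-a}\mu(E_{n,a,j})$. Clearly $\|v_{n,a,j}\|_\infty\le\mu(E_{n,a,j})$. Therefore
\[
\|v_{n,a,j}\|_q^q\lesssim2^{-a}\mu(E_{n,a,j})^{q-1}.
\]
For $j\ge C_1(a+1)^9$, Lemmas~\ref{lem:class} and~\ref{lem:flat} give $\|v_{n,a,j}\|_4^4\lesssim\exp(-cj^{1/9})$. By H\"older's inequality, using the $L^2$ bound if $q<4$ and the $L^\infty$ bound otherwise, there is $c_q>0$ such that
\[
\|v_{n,a,j}\|_q^q\lesssim\varepsilon_{a,j}:=\begin{cases}\exp(-c_qj^{1/9}),&j\ge C_1(a+1)^9,\\1,&\text{otherwise.}\end{cases}
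\]
A geometric mean of the last two displays gives
\[
\|v_{n,a,j}\|_q^q\lesssim\big(2^{-a}\varepsilon_{a,j}^{q-2}\big)^{\frac1{q-1}}\mu(E_{n,a,j}).
\]
Both the $U_n$ and the $E_{n,a,j}$ are disjoint as $n$ varies, so
\[
\|T_01\|_q\le\sum_{a,j}\Big(\sum_n\|v_{n,a,j}\|_q^q\Big)^{1/q}\lesssim\sum_{a,j}\big(2^{-a}\varepsilon_{a,j}^{q-2}\big)^{\frac1{q(q-1)}}<\infty.\qedhere
\]
\end{proof}

\section{Laplace--Carleson embeddings for arbitrary measures}\label{sec:main}

Away from the line $q=p'$, the contributions of the intervals $G_k$ can be summed by a standard real interpolation argument; see \cite{BS} for its use in Fourier restriction theory.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, $2<q<\infty$, $q\ge p'$ and $w\in\W_p$. For every positive Borel measure $\mu$ on $\Cp$, the embedding $\LL:L^p_w(0,\infty)\to L^q(\Cp,\mu)$ is bounded if and only if $[\mu]<\infty$, and
\[
\|\LL\|_\mu\approx[\mu].
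\]
If $\mu$ is supported in a sector $|\arg z|\le\theta<\pi/2$, the same holds for all $1<p\le q<\infty$ and $w\in\W_p$, with constants depending also on $\theta$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:nec}. For the upper bound assume that $0<[\mu]<\infty$. If $q=p'>2$, normalise $[\mu]=1$ and apply Lemma~\ref{lem:model} and Proposition~\ref{prop:end}. In the remaining cases put $q_0=\max\{2,p'\}$ for a general measure and $q_0=1$ for a sectorial one. Then $q_0<q$.

For $k\in\Z$ let
\[
\tilde\beta_k=\sup_j2^{-|j-k|/(2p')}\beta_j,\qquad m_k=2^{-kq/p'}\tilde\beta_k^q .
\]
Then $\|\tilde\beta\|_{\ell^r}\lesssim[\mu]$, $\mu^*(t_k)\le m_k$, and
\begin{equation}\label{eq:geom}
2^{q/(2p')}\le m_{k-1}/m_k\le2^{3q/(2p')}.
\end{equation}
By \eqref{eq:doub}, $t_k/\lambda\ge t_{k-\lceil D\log_2\lambda\rceil}$ for $\lambda\ge1$. So, with $A=3Dq/(2p')$,
\begin{equation}\label{eq:tail}
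\mu^*(t_k/\lambda)\lesssim\lambda^Am_k\qquad(\lambda\ge1).
\end{equation}

Let $f\in L^p_w$, $f_k=f1_{G_k}$ and $c_k=\tilde\beta_k\|f_k\|_{L^p_w}$. H\"older's inequality gives
\begin{equation}\label{eq:sup}
|\LL f_k(z)|\le e^{-t_kx}\,2^{k/p'}\|f_k\|_{L^p_w}=e^{-t_kx}c_km_k^{-1/q}.
\end{equation}
We claim that
\begin{equation}\label{eq:block}
\|\LL f_k\|_{L^{q_0}(\mu)}\lesssim c_km_k^{1/q_0-1/q}.
\end{equation}
For a sectorial measure, $\mu\{x\le u\}\le C_\theta\mu^*(1/u)$. So \eqref{eq:tail} gives $\int e^{-t_kx}\,d\mu\lesssim C_\theta m_k$, and \eqref{eq:block} follows from \eqref{eq:sup}.

For a general measure, let $s\ge t_k/2$. Lemma~\ref{lem:sieve} with $\ell=1/s$, the Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
\frac1s\int_s^{2s}|F_{v/s}g|^2\,dt\lesssim\mu^*\Big(\frac s{1+v}\Big)\|g\|_2^2\lesssim(1+v)^Am_k\|g\|_2^2 .
\]
By \eqref{eq:sub} and Minkowski's inequality, $s^{-1}\int_s^{2s}|Tg|^2\,dt\lesssim m_k\|g\|_2^2$. Then \eqref{eq:avg} gives $\int_{G_k}|Tg|^2\sigma\,dt\lesssim2^km_k\|g\|_2^2$. We interpolate with $\|Tg\|_\infty\le\|g\|_1$ and use H\"older's inequality:
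\[
\|1_{G_k}Tg\|_{L^{p'}_\sigma}\le2^{k(1/p'-1/q_0)}\|1_{G_k}Tg\|_{L^{q_0}_\sigma}\lesssim2^{k/p'}m_k^{1/q_0}\|g\|_{q_0'} .
\]
This is the dual form of \eqref{eq:block}.

Let $\Psi$ be the decreasing rearrangement of $|\LL f|$ with respect to $\mu$. By \eqref{eq:geom}, \eqref{eq:sup} and \eqref{eq:block}, there is $\varepsilon>0$ such that
\[
\Psi(m_n)\le\sum_{k<n}\|\LL f_k\|_\infty+m_n^{-1/q_0}\sum_{k\ge n}\|\LL f_k\|_{q_0}\lesssim m_n^{-1/q}\sum_k2^{-\varepsilon|k-n|}c_k .
\]
Young's and H\"older's inequalities now give
\[
\int|\LL f|^q\,d\mu\le\sum_nm_{n-1}\Psi(m_n)^q\lesssim\sum_kc_k^q\le\|\tilde\beta\|_{\ell^r}^q\|f\|_{L^p_w}^q.\qedhere
\]
\end{proof}

The last assertion of the theorem, with $w(t)=t^\alpha$, is the main theorem of \cite{K}.

\begin{corollary}
Let $B=(b_k)$ be a control operator for a diagonal semigroup on $\ell^q$ with eigenvalues $\lambda_k$ in the open left half-plane. Let $\mu=\sum_k|b_k|^q\delta_{-\lambda_k}$ and $w\in\W_p$.
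\begin{enumerate}
\item Suppose that $q>2$ and $q\ge p'$, or that $p=q=2$ and $N(w)<\infty$. Then $B$ is $L^p_w$-admissible if and only if $[\mu]<\infty$.
\item Suppose that $p=q=2$ and $w$ is moderate. Then $B$ is $L^2_w$-admissible if and only if there is $C>0$ such that, for all intervals $I$,
\[
\int_0^\infty\Big|\sum_{-\lambda_k\in Q_I}|b_k|^2e^{\lambda_kt}\Big|^2\frac{dt}{w(t)}\le C\sum_{-\lambda_k\in Q_I}|b_k|^2<\infty .
\]
\end{enumerate}
\end{corollary}

\begin{example}
Let $q>2$ and $q\ge p'$, and let $\lambda_n=-n+in^2$ and $b_n=1$ for $n\ge1$. This spectrum is not sectorial. We have $\mu^*(t)\approx t^{-1/2}$ for $t\le1$, and $\mu^*(t)=0$ for $t>1$. Take $w(t)=t^\alpha\log^\eta(e+1/t)$ with $\alpha<p-1$, and put $\alpha_0=p-1-p/(2q)$. Then $B$ is $L^p_w$-admissible for $\alpha<\alpha_0$, and it is not for $\alpha>\alpha_0$. For $\alpha=\alpha_0$, it is admissible exactly when $\eta\ge0$ if $p\le q$, and exactly when $\eta>p/q-1$ if $q<p$.
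\end{example}

\begin{example}
Let $p=q=2$ and $w(t)=1+t^\alpha$ with $\alpha>0$. If $\alpha>1$, Corollary~\ref{cor:mono} shows that $B$ is $L^2_w$-admissible if and only if $\sum_{-\lambda_k\in Q_I}|b_k|^2\le C|I|$ for all $|I|\ge1$. If $0<\alpha\le1$, and also for $w(t)=\log(e+t)$, condition \eqref{eq:box} does not suffice for general measures. In these cases \eqref{eq:test} is the exact criterion.
\end{example}

\begin{remark}
We have not determined the weights for which $[\mu]<\infty$ suffices when $q=2<p$. When $p\ne2$ and $q<\max\{2,p'\}$, Proposition~\ref{prop:fail} shows that it suffices for no weight in $\W_p$, and we give no replacement for non-sectorial measures in that range.
\end{remark}

\end{document}
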